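\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Like}{\mathcal{L}}
\newcommand{\GMM}{\mathrm{GMM}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{C_{\mathrm{gap}}}

\title{\bf Bad Local Maxima of Gaussian Mixture Likelihoods:\\
Short Proofs by Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main results of Jin,
Zhang, Balakrishnan, Wainwright and Jordan (2016) on uniform mixtures of
$M\ge3$ well-separated spherical Gaussians. The first is that the
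population likelihood can have arbitrarily bad local maxima. We deduce it,
for all $M$ at once, from dominated convergence and the positivity of the
Kullback--Leibler divergence. The second is that randomly initialized EM
and first-order EM can fail with probability $1-e^{-\Omega(M)}$. Here we
replace the original chain of Gaussian integral estimates by one use of
Jensen's inequality and a limit of the same kind. Both proofs work in
every dimension.
\end{abstract}

\section{Introduction}

The centers of a Gaussian mixture are usually fitted by local ascent on
the likelihood, most often with the Expectation-Maximization (EM)
algorithm~\cite{DLR}. Srebro~\cite{Srebro} asked whether the likelihood can
have suboptimal local maxima when the sample is infinite and the components
have equal weights and identity covariance. For two components it
cannot~\cite{DTZ,XHM}. For $M\ge3$ components, Jin et al.~\cite{Jin}
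showed that it can, and that these maxima can be arbitrarily bad. They also
constructed mixtures on which EM, started at random data points, succeeds
with probability only $e^{-\Omega(M)}$.

Later work has described these maxima and found ways to avoid them. Chen
et al.~\cite{Chen} showed that, under a separation condition, they are
assembled from two patterns: one fitted center serving several components,
and several fitted centers sharing one component.
Mena~\cite[Proposition~3]{Mena} extended the three-component example
of~\cite{Jin} to the plane. Balanov and Bendory~\cite{BB} proved that in one
dimension the bad maxima disappear if the weights are fitted too, and
located the saddle point that the example then has when its isolated
component is far away. We know of no proof of either result
of~\cite{Jin} that is simpler than the original one.

\paragraph{The original proofs:}
To find a local maximum, Jin et al.\ take $M=3$ and compare the likelihood
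at one point with its suprema over the three unbounded faces of a region
that moves with the mixture. This requires the limits of those suprema.
The extension to $M>3$ is outlined. Their result on EM rests on a
confinement lemma, proved through four further lemmas that estimate
membership weights and Gaussian integrals on the line. It is applied at
each level of an explicit binary tree of centers, and the extension beyond
$M=2^m$ is sketched.

\medskip
Our first contribution is a proof of the existence of bad local maxima
that evaluates nothing on a boundary. When one component moves off to
infinity, the likelihood splits into a least-squares term and a
Kullback--Leibler (KL) term. Their sum visibly has a unique maximizer, and
maximizers over a fixed compact set must approach it.

Our second contribution is a proof of the failure of EM from two
qualitative facts. The EM map sends every large product of equal balls
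about the origin into its interior. Moreover, sets that are sent into
their interiors can be multiplied when two mixtures are placed far apart.
An induction on $M$ then gives the theorem for every $M\ge3$, with no
scales to keep track of.

Several ingredients are not ours. From~\cite{Jin} we take the shape of both
examples, the recursion for the success probability, the observation that
an unserved component forces a large likelihood gap, and the view of
first-order EM as a damped EM step. The two terms of our limiting
likelihood are the two basic cases singled out in~\cite{Chen}. Passing to a
limit of maximizers is a standard device in consistency proofs going back
to Wald~\cite{Wald}, and invariant regions have been used for
$k$-means~\cite{BML} and two-component EM~\cite{KB}. The proofs below
invoke no result from these papers. They give no explicit bound on the
diameter of the mixtures, and the theorems of~\cite{Jin} assert none. We do
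not revisit the supplementary result of~\cite{Jin} on strict saddle points.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} states the
theorems, and Section~\ref{sec:proofs} proves them. The two facts about the
EM map are proved in Appendix~\ref{sec:app}. They are not needed for the
existence of bad local maxima.

\section{Background and Preliminaries}
\label{sec:prelim}

We work in $\R^d$ with the Euclidean norm $|\cdot|$. Throughout,
$Z\sim\mathcal N(0,I)$ and $g(x)=e^{-|x|^2/2}$. For a nonempty list
$\mu=(\mu_1,\dots,\mu_k)$ of points we write
$\dist(x,\mu)=\min_i|x-\mu_i|$, and $\mu+h$ is the list with every entry
shifted by $h\in\R^d$.

\subsection{Gaussian Mixture Models}

For a list $\theta=(\theta_1,\dots,\theta_M)$ of true centers,
$\GMM(\theta)$ is the law of $X=\theta_J+Z$, where $J$ is uniform on
$\{1,\dots,M\}$ and independent of $Z$. The list is \emph{$\xi$-separated}
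if $|\theta_i-\theta_j|\ge\xi$ for all $i\ne j$. In~\cite{Jin},
``well-separated'' means $\xi=\Omega(\sqrt d)$. We allow any prescribed
$\xi$.

Up to an additive constant that plays no role, the population
log-likelihood of the fitted centers $\mu=(\mu_1,\dots,\mu_M)$ is
\[
\Like(\mu)=\E\log\sum_{i=1}^M g(X-\mu_i),\qquad X\sim\GMM(\theta).
\]
Comparing the sum with its largest term gives
\begin{equation}\label{eq:sandwich}
-\tfrac12\dist(x,\mu)^2\;\le\;\log\sum_{i=1}^M g(x-\mu_i)
\;\le\;\log M-\tfrac12\dist(x,\mu)^2 .
\end{equation}

\subsection{Expectation-Maximization Algorithm}

We define the updates for any number $k\ge1$ of fitted centers, not
necessarily the number of true ones. The membership weights $w_i$ and the
population EM map $T=(T_1,\dots,T_k)$ are
\[
w_i(x)=\frac{g(x-\mu_i)}{\sum_{j=1}^k g(x-\mu_j)},\qquad
T_i(\mu)=\frac{\E[w_i(X)X]}{\E[w_i(X)]}.
\]
EM iterates $\mu^{t+1}=T(\mu^t)$. The map $T$ commutes with permutations of
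the fitted centers, and with a common translation of all true and fitted
centers.

\paragraph{First-order EM updates:}
This variant~\cite{BWY} is gradient ascent on $\Like$ with a step size $s$.
It replaces $\mu_i$ by $\mu_i+s\nabla_i\Like(\mu)$, where
\begin{equation}\label{eq:grad}
\nabla_i\Like(\mu)=\E[w_i(X)(X-\mu_i)]
=\E[w_i(X)]\,\bigl(T_i(\mu)-\mu_i\bigr).
\end{equation}

\subsection{Random Initialization}

A \emph{random initialization} for a list $\theta$ of length $M$ is a list
$\mu^0$ of $M$ independent draws from $\GMM(\theta)$. This is the
population version of starting from randomly chosen data points.

\section{Main results}
\label{sec:main}

The following are Theorems 1--3 of~\cite{Jin}, stated for an arbitrary
dimension and separation and with an explicit constant in the exponent.

\subsection{Structural properties}

\begin{theorem}\label{thm:max}
Let $M\ge3$, $d\ge1$ and $\xi,\gap>0$. There is a $\xi$-separated
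$\theta\in(\R^d)^M$ for which $\Like$ has a local maximum $\mu'$ with
\[
\Like(\mu')\le\Like(\theta)-\gap .
\]
\end{theorem}

As in~\cite{Jin}, the mixture consists of a group of $M-1$ components and
one distant component. The local maximum has the counts reversed: one
center serves the group, and $M-1$ centers share the distant component.
Each side is doing nearly as well as it can with the centers it has, and
a small perturbation cannot transfer a center between the sides.

\subsection{Algorithmic consequences}

\begin{theorem}\label{thm:em}
Let $M\ge3$, $d\ge1$ and $\xi,\gap>0$. There is a $\xi$-separated
$\theta\in(\R^d)^M$ for which the EM iterates from a random initialization
satisfy
\begin{equation}\label{eq:fail}
\Pb\bigl[\,\Like(\mu^t)\le\Like(\theta)-\gap\ \text{ for all }t\ge0\,\bigr]
\ge1-e^{-M/150}.
\end{equation}
\end{theorem}

The mixture is built by placing two half-size examples far apart. If both
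halves receive initial centers, neither ever loses one. To succeed, EM then
needs the right number of centers in each half, and a favorable start
within both halves.

\begin{theorem}\label{thm:grad}
For the mixture constructed in Theorem~\ref{thm:em}, the
bound~\eqref{eq:fail} also holds for first-order EM with any step size
$s\in(0,1]$.
\end{theorem}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:max}}

\subsubsection{Existence of a local maximum}

Fix any $\theta_1,\dots,\theta_{M-1}$ with sum zero, and let
$Y\sim\GMM(\theta_1,\dots,\theta_{M-1})$. Put $\theta_M=h$, where $h$ runs
through a sequence with $|h|\to\infty$. Let $B$ be the closed unit ball.
For $u\in B^M$, set $F_h(u)=M\,\Like(u_1,\,u_2+h,\dots,u_M+h)$, that is,
\begin{align*}
F_h(u)={}&(M-1)\,\E\log\Bigl(g(Y-u_1)+\sum_{i\ge2}g(Y-h-u_i)\Bigr)\\
&+\E\log\Bigl(g(Z+h-u_1)+\sum_{i\ge2}g(Z-u_i)\Bigr).
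\end{align*}
By~\eqref{eq:sandwich}, both logarithms are at most $\log M$, and they are
at least $-\frac12(|Y|+1)^2$ and $-\frac12(|Z|+1)^2$ respectively. The terms
containing $h$ tend to zero. Hence, whenever $u^h\to u$ in $B^M$, dominated
convergence gives
\[
F_h(u^h)\;\longrightarrow\;
F(u):=-\frac{M-1}{2}\,\E|Y-u_1|^2+\E\log\sum_{i\ge2}g(Z-u_i).
\]
Since $\E Y=0$,
\[
F(0)-F(u)=\frac{M-1}{2}\,|u_1|^2
+\KL\bigl(\mathcal N(0,I)\,\big\|\,\GMM(u_2,\dots,u_M)\bigr).
\]
This is positive unless $u=0$. Indeed, the divergence vanishes only if the
two laws agree, and their second moments differ by
$\frac1{M-1}\sum_{i\ge2}|u_i|^2$.

Now let $u^h$ maximize the continuous function $F_h$ over $B^M$, and pass to
a subsequence along which $u^h\to u$. From $F_h(u^h)\ge F_h(0)$ we get
$F(u)\ge F(0)$, so $u=0$. Thus $u^h$ is eventually an interior point of
$B^M$, and then
\[
\mu'=(u^h_1,\,u^h_2+h,\dots,u^h_M+h)
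\]
is a local maximum of $\Like$.

\subsubsection{Log-likelihood at the local maximum}

Given $R>0$, say that a list $\mu$ \emph{misses} $\theta$ if
$\dist(\theta_j,\mu)\ge R$ for some $j$. By the pigeonhole principle,
\begin{equation}\label{eq:pigeon}
\text{a $2R$-separated list is missed by every shorter list.}
\end{equation}
If $\mu$ misses $\theta$ and both have length $M$,
then~\eqref{eq:sandwich} gives
\[
\Like(\theta)\ge-\frac12\E|Z|^2=-\frac d2,\qquad
\Like(\mu)\le\log M-\frac1{2M}\,\E\bigl[(R-|Z|)_+^2\bigr],
\]
where the last term comes from the missed component alone. The second
bound tends to $-\infty$ as $R\to\infty$. We can therefore fix
$R\ge\xi/2$, depending only on $M,d,\xi,\gap$, so that for all
$\theta,\mu\in(\R^d)^M$,
\begin{equation}\label{eq:gap}
\mu\text{ misses }\theta\quad\Longrightarrow\quad
\Like(\mu)\le\Like(\theta)-\gap .
\end{equation}

In the construction above, take $\theta_1,\dots,\theta_{M-1}$ to be
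$2R$-separated. As $M-1\ge2$, the single center $\mu'_1$ misses this group.
For large $|h|$, the other entries of $\mu'$ are farther than $R$ from the
group, and $\theta$ is $2R$-separated. So $\mu'$ misses $\theta$,
and~\eqref{eq:gap} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:em}}

We keep the value of $R$ fixed in~\eqref{eq:gap}.

\begin{definition}
A \emph{trap} for $\theta$ is a product $K=B_1\times\dots\times B_k$ of
$k\ge1$ closed balls that the EM map of $\GMM(\theta)$ sends into the
interior of $K$. The trap is \emph{bad} if each of its points misses
$\theta$.
\end{definition}

We need two facts about traps, both proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:ball}
Fix $\theta$ and $k\ge1$. For every sufficiently large closed ball $B$
about the origin, $B^k$ is a trap for $\theta$.
\end{lemma}

\begin{lemma}\label{lem:product}
Let $K'$ be a trap for $\theta'$ and $K''$ a trap for $\theta''$. For all
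sufficiently large $|h|$, the set $K'\times(K''+h)$ is a trap for the
concatenated list $(\theta',\theta''+h)$.
\end{lemma}

Put $\rho=0.98$. We prove the following claim by induction on $n\ge1$.
\begin{quote}
\emph{There are a $2R$-separated list $\theta$ of length $n$ and a finite
union $U\subset(\R^d)^n$ of bad traps for $\theta$ such that a random
initialization satisfies $\Pb(\mu^0\notin U)\le\rho^{n-2}$.}
\end{quote}
The case $n=M$ gives the theorem by~\eqref{eq:gap}, because EM never leaves
a trap and $\rho^{M-2}\le e^{-(M-2)/50}\le e^{-M/150}$.

For $n\le2$, take any $2R$-separated list and $U=\emptyset$. For $n\ge3$,
let $(\theta',U')$ and $(\theta'',U'')$ satisfy the claim for
$a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$. We take
$\theta=(\theta',\theta''+h)$, with $h$ chosen last.

\paragraph{Choosing the traps:}
Independently for each $i\le n$, put $i$ in a set $S$ with probability
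$a/n$, and draw $Y_i$ from $\GMM(\theta')$ if $i\in S$ and from
$\GMM(\theta'')$ otherwise. Setting $\mu^0_i=Y_i$ for $i\in S$ and
$\mu^0_i=Y_i+h$ for $i\notin S$ gives a random initialization for $\theta$.
The law of the $Y_i$ does not depend on $h$. By Lemma~\ref{lem:ball}, we can
choose a ball $B$ so large that $B^1,\dots,B^n$ are traps for both
$\theta'$ and $\theta''$, and
\[
\Pb(\text{some }Y_i\notin B)\le\rho^{n-2}/100 .
\]
Consider the following finitely many pairs $(K',K'')$ of traps for
$\theta'$ and $\theta''$:
\begin{enumerate}
\item[(i)] $(B^k,B^{n-k})$, where $0<k<n$ and $k\ne a$;
\item[(ii)] $(K',B^b)$ and $(B^a,K'')$, where $K'$ and $K''$ range over the
bad traps that make up $U'$ and $U''$.
\end{enumerate}
Each pair has a bad member. In case (i) this follows
from~\eqref{eq:pigeon}, since $k<a$ or $n-k<b$. Now take $|h|$ large. Then
$\theta$ is $2R$-separated, and each product $K'\times(K''+h)$ is a trap by
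Lemma~\ref{lem:product}. Each is bad, because the fitted centers on either
side are farther than $R$ from the true centers on the other. Let $U$ be
the union of these products and their images under all permutations of the
$n$ fitted centers.

\paragraph{Bounding the probability:}
Suppose that all $Y_i$ lie in $B$ and $\mu^0\notin U$. By (i), we have
$|S|\in\{0,a,n\}$. If $|S|=a$, then (ii) forces $(Y_i)_{i\in S}\notin U'$
and $(Y_i)_{i\notin S}\notin U''$. Given such an $S$, these two lists are
independent random initializations for $\theta'$ and $\theta''$. Therefore
\[
\Pb(\mu^0\notin U)\le\frac{\rho^{n-2}}{100}
+\Bigl(\frac an\Bigr)^n+\Bigl(\frac bn\Bigr)^n
+\Pb(|S|=a)\,\rho^{a-2}\rho^{b-2}.
\]
Since $a\le b\le2n/3$, the two middle terms sum to at most
$(2/3)^{n-1}\le\frac49\rho^{n-4}$. Also $\Pb(|S|=a)\le\frac12$, because the
binomial probabilities at $a+1$ and $a-1$ are $\frac a{a+1}\ge\frac12$ and
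$\frac b{b+1}\ge\frac12$ times the one at $a$. Thus
\[
\Pb(\mu^0\notin U)\le\Bigl(\frac1{100}+\frac{17}{18\rho^2}\Bigr)\rho^{n-2}
\le\rho^{n-2},
\]
which closes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:grad}}

Since $0<s\,\E[w_i(X)]\le1$, equation~\eqref{eq:grad} shows that a
first-order step moves $\mu_i$ to a point of the segment from $\mu_i$ to
$T_i(\mu)$. Balls are convex, so first-order EM never leaves a trap either.
The same set $U$ therefore gives~\eqref{eq:fail}. \qed

\paragraph{Remark:}
Every trap $K\subset(\R^d)^M$ contains a local maximum, so the mixture of
Theorem~\ref{thm:em} is also an example for Theorem~\ref{thm:max}. Indeed,
let $\mu$ maximize $\Like$ over the convex set $K$. By~\eqref{eq:grad}, the
derivative of $\Like$ in the direction $T(\mu)-\mu$ is
$\sum_i\E[w_i(X)]\,|T_i(\mu)-\mu_i|^2$. It cannot be positive, so
$\mu=T(\mu)$, which is an interior point of $K$.

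\begin{thebibliography}{99}

\bibitem{BWY}
S.~Balakrishnan, M.~J. Wainwright and B.~Yu.
Statistical guarantees for the EM algorithm: From population to
sample-based analysis. \emph{Annals of Statistics}, 45:77--120, 2017.

\bibitem{BB}
A.~Balanov and T.~Bendory.
Global convergence of EM for univariate Gaussian mixtures with free
weights. arXiv:2612.34252, 2026.

\bibitem{BML}
S.~Bubeck, M.~Meil\u{a} and U.~von Luxburg.
How the initialization affects the stability of the $k$-means algorithm.
arXiv:0907.5494, 2009.

\bibitem{Chen}
Y.~Chen, D.~Song, X.~Xi and Y.~Zhang.
Local minima structures in Gaussian mixture models. arXiv:2009.13040, 2020.

\bibitem{DTZ}
C.~Daskalakis, C.~Tzamos and M.~Zampetakis.
Ten steps of EM suffice for mixtures of two Gaussians.
arXiv:1609.00368, 2016.

\bibitem{DLR}
A.~P. Dempster, N.~M. Laird and D.~B. Rubin.
Maximum likelihood from incomplete data via the EM algorithm.
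\emph{Journal of the Royal Statistical Society, Series B}, 39:1--38, 1977.

\bibitem{Jin}
C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright and M.~I. Jordan.
Local maxima in the likelihood of Gaussian mixture models: Structural
results and algorithmic consequences. In \emph{Advances in Neural
Information Processing Systems 29}, 2016. arXiv:1609.00978.

\bibitem{KB}
J.~M. Klusowski and W.~D. Brinda.
Statistical guarantees for estimating the centers of a two-component
Gaussian mixture by EM. arXiv:1608.02280, 2016.

\bibitem{Mena}
G.~Mena.
On model-based clustering with entropic optimal transport.
arXiv:2605.03240, 2026.

\bibitem{Srebro}
N.~Srebro.
Are there local maxima in the infinite-sample likelihood of Gaussian
mixture estimation? In \emph{Conference on Learning Theory}, 2007.

\bibitem{Wald}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20:595--601, 1949.

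\bibitem{XHM}
J.~Xu, D.~Hsu and A.~Maleki.
Global analysis of Expectation Maximization for mixtures of two Gaussians.
arXiv:1608.07630, 2016.

\end{thebibliography}

\appendix

\section{Proofs of Technical Lemmas}
\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:ball}}

Let $\theta$ have length $n$. Since $g\le1$, we have
$w_i(x)\ge g(x-\mu_i)/k$. Keeping only the first true component and
completing the square,
\[
\E[w_i(X)]\ge\frac1{kn}\,\E\,g(\theta_1+Z-\mu_i)
=\frac{2^{-d/2}}{kn}\,e^{-|\mu_i-\theta_1|^2/4}.
\]
The point $T_i(\mu)$ is the mean of $X$ under the law reweighted by $w_i$.
Jensen's inequality for that law, together with $w_i\le1$, gives
\[
e^{|T_i(\mu)|^2/3}\le\frac{\E\bigl[w_i(X)e^{|X|^2/3}\bigr]}{\E[w_i(X)]}
\le2^{d/2}kn\,\E\bigl[e^{|X|^2/3}\bigr]\,e^{|\mu_i-\theta_1|^2/4}.
\]
The last expectation is finite because $\frac13<\frac12$. Hence
$|T_i(\mu)|^2\le\frac34|\mu_i-\theta_1|^2+C$, with $C$ independent of
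$\mu$. If $|\mu_i|\le r$, this is at most $\frac34(r+|\theta_1|)^2+C$,
which is less than $r^2$ for all large $r$. \qed

\subsection{Proof of Lemma~\ref{lem:product}}

Let $T'$, $T''$ and $T$ be the EM maps for $\theta'$, $\theta''$ and
$(\theta',\theta''+h)$, and let $K'$ have $k$ factors. If the lemma fails,
then along some sequence with $|h|\to\infty$ there are points
$\mu=(u^h,v^h+h)$ of $K'\times(K''+h)$ for which $T(\mu)$ is not interior
to that set. By compactness we may assume that
$(u^h,v^h)\to(u,v)\in K'\times K''$. Since $T'(u)$ and $T''(v)$ are interior
to $K'$ and $K''$, we reach a contradiction once we show that
\begin{equation}\label{eq:limit}
T_i(\mu)\to T'_i(u)\quad\text{for }i\le k,\qquad
T_{k+j}(\mu)-h\to T''_j(v)\quad\text{for all }j.
\end{equation}
Translating everything by $-h$ exchanges the two sides, so it is enough to
prove the first limit.

Fix $i\le k$, and let $w_i$ and $w'_i$ be the weights computed from $\mu$
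and from $u$. With a probability $\alpha>0$ that does not depend on $h$,
the sample $X$ is $Y'\sim\GMM(\theta')$. Otherwise it is $Y''+h$, with
$Y''\sim\GMM(\theta'')$. For each fixed $y$,
\[
w_i(y)\to w'_i(y),\qquad
w_i(y+h)\le\frac{g(y+h-u_i^h)}{g(y-v_1^h)}\to0,
\]
and the second limit is still zero after multiplication by $|y+h-u_i^h|$.

To take expectations we need domination. Put
$t=|x-\mu_i|-\dist(x,\mu)\ge0$. Keeping only the nearest center in the
denominator of $w_i$ gives $w_i(x)\le e^{-t^2/2}$, and so
\[
w_i(x)\,|x-\mu_i|\le\dist(x,\mu)+te^{-t^2/2}\le\dist(x,\mu)+1 .
\]
Each side has a fitted center, so at both $x=y$ and $x=y+h$ this is at most
$|y|$ plus a constant independent of $h$. Since also $w_i\le1$, dominated
convergence yields
\[
\E[w_i(X)(X-\mu_i)]\to\alpha\,\E[w'_i(Y')(Y'-u_i)],\qquad
\E[w_i(X)]\to\alpha\,\E[w'_i(Y')]>0 .
\]
Dividing gives $T_i(\mu)-\mu_i\to T'_i(u)-u_i$. As $\mu_i\to u_i$, this is
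the first limit in~\eqref{eq:limit}. \qed

\end{document}
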